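# Classical feedback can increase the classical capacity of entanglement-binding channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical feedback does not increase the classical capacity of an entanglement-breaking channel. We show that this fails, to an unbounded degree, for channels with positive partial transpose (PPT), from which no pure entanglement can be distilled. We construct PPT channels whose unassisted classical capacity tends to zero, while their feedback-assisted capacity grows linearly in the logarithm of the input dimension. The construction rests on a two-qutrit bound entangled state that raises the classical capacity of a memoryless channel. The same method shows that a bosonic Gaussian state raises the classical capacity of some memoryless channel if and only if it is entangled. Passing to complementary channels, we obtain an unbounded gain from feedback for a family of degradable channels with PPT complements.

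## 1 Introduction

Feedback does not increase the capacity of a memoryless classical channel. For quantum channels it can, and one would like to know which property of a channel is responsible.

The classical capacity of a quantum channel $\mathcal N$ is [Hol98, SW97]
$$C(\mathcal N)=\lim_{n\to\infty}\tfrac1n\chi(\mathcal N^{\otimes n}), \tag{1.1}$$
where $\chi$ is the Holevo information. We write $C_{\rm FB}(\mathcal N)$ for the capacity when the receiver, Bob, may send classical messages to the sender, Alice, between channel uses. Bowen and Nagarajan proved that $C_{\rm FB}=C$ for entanglement-breaking (EB) channels [BN05], and Ding and Wilde proved the corresponding strong converse [DW18]. Both proofs use the fact that Alice and Bob remain in a separable state. Upper bounds for general channels appear in [DQSW19, DKQ+20, Wil26].

In the other direction, Bennett, Devetak, Shor and Smolin [BDSS06] separated $C_{\rm FB}$ from $\chi$, and Smith and Smolin [SS09] separated it from $C$. In these examples, feedback also allows the channel to generate maximally entangled states.

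The PPT channels lie between these cases. Those that are not EB are *entanglement-binding*: they distribute entanglement, but none of it can be distilled, even with unlimited classical communication in both directions [HHH98]. This suggests two questions.

1. Is feedback useless whenever the channel cannot generate distillable entanglement?
2. Can a bound entangled state, shared in advance, raise the classical capacity of a memoryless channel?

Bound entanglement is useful for key distribution [HHHO05] and for superactivating quantum capacity [SY08], but it does not raise the classical capacity of a noiseless channel [HHH+01]. Bäuml, Winter and Yang [BWY19] studied the second question. They obtained an advantage from every entangled state for channels with memory, with feedback and product encodings. For memoryless channels they gave a sufficient entropic condition, and an example of a useful state that is not one-way distillable. To our knowledge, no PPT example was known.

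We answer the first question negatively and the second positively. All our comparisons are with the regularized capacity (1.1).

## 2 Summary of results

We prove three theorems. In each, $c>0$ is a constant and $k$ is any sufficiently large integer.

* **Theorem 7.** Let $\rho$ be the two-qutrit PPT state (4.3), or any entangled Gaussian state of finitely many modes. There are EB channels of capacity at most $2^{-ck}$ that transmit at least $ck$ bits per use when assisted by $k$ copies of $\rho$ per use.
* **Theorem 9.** There are PPT channels of input dimension at most $3^{5k}$ with $C\le2^{-ck}$ and $C_{\rm FB}\ge ck$.
* **Theorem 10.** There are degradable channels with PPT complements for which $C_{\rm FB}-C\ge ck$.

The growth in Theorem 9 is optimal up to the constant, since $C_{\rm FB}$ never exceeds the logarithm of the input dimension [DQSW19]. Our constants are very small, and we have not optimized them.

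The proof has four steps.

1. We find a PPT state that lets Bob predict certain non-Hermitian operators of Alice better than any separable state with the same marginal on her side would.
2. We couple these operators with strength $\varepsilon$ to a nearly pure output system, in such a way that the channel is EB. The prediction error appears in the output entropy at order $\varepsilon^2\log(1/\varepsilon^2)$, and everything else is $O(\varepsilon^2)$. The conditional output entropy therefore falls below the minimum output entropy.
3. We scramble many outputs and discard a part of them. This removes the unassisted capacity and leaves the advantage.
4. We distribute the state through a PPT channel that first applies a random unitary and reveals it to Bob. This channel has almost no classical capacity, but with feedback Alice can undo the unitary on her own system.

## 3 Preliminaries

### 3.1 States, entropies and channels

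Systems are finite-dimensional, except for the Gaussian states in Lemma 4 and its applications. Logarithms are to base two. We write $H$ for entropy, $D$ for relative entropy, $\pi$ for a maximally mixed state and $\Phi$ for a maximally entangled state.

A bipartite state is PPT if its partial transpose is positive semidefinite. A channel is PPT, or EB, if its Choi state $(\mathrm{id}\otimes\mathcal N)(\Phi)$ is PPT, or separable, respectively. Both classes are closed under tensor products, mixtures, and composition with arbitrary channels.

The complement $\mathcal N^c$ is the map to the environment in an isometric dilation of $\mathcal N$. A channel is *degradable* if its complement is a post-processing of it, and *antidegradable* if its complement is degradable. EB channels are antidegradable, and their complements are the *Hadamard channels*.

### 3.2 Assisted classical communication protocols

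In a feedback-assisted protocol, Alice and Bob begin with no shared entanglement. In each of $n$ rounds, Alice applies a message-dependent operation to her memory and sends one system through $\mathcal N$. Bob applies an instrument to the output and his memory, and returns its classical outcome. At the end he measures to estimate the message. The capacity $C_{\rm FB}(\mathcal N)$ is the supremum of rates achievable with vanishing average error.

The state-assisted capacity $C_\rho(\mathcal N)$ is defined without feedback, with one copy of $\rho_{AF}$ supplied per channel use. Alice holds $A$ and Bob holds $F$. If $\rho$ is separable then $C_\rho=C$, because $\rho$ can be prepared from shared randomness, which can be fixed to its best value.

### 3.3 Output entropies and bounds on capacity

Let $H_{\max}(\mathcal N)$ and $H_{\min}(\mathcal N)$ be the largest and smallest von Neumann entropies of an output of $\mathcal N$. The first is subadditive under tensor products, so (1.1) gives
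$$C(\mathcal N)\le H_{\max}(\mathcal N)-\inf_n\tfrac1nH_{\min}(\mathcal N^{\otimes n}). \tag{3.1}$$
Complementary channels have the same $H_{\min}$. We also use the following results.

* **(F1)** If $\mathcal M$ is EB, then $H_{\min}(\mathcal N\otimes\mathcal M)=H_{\min}(\mathcal N)+H_{\min}(\mathcal M)$ for every $\mathcal N$ [Sho02]. The same holds for the minimum output Rényi entropy of any order $\alpha>1$ [Kin03].
* **(F2)** A PPT state satisfies $\tau_{AB}\le I_A\otimes\tau_B$ [HH99].
* **(F3)** If $\Delta$ is Hermitian and $\|\Delta\|_2\le1$, then $I_{AB}+\Delta$ is separable [GB02].
* **(F4)** If $\operatorname{supp}\tau\subseteq\operatorname{supp}\sigma$, then $D(\tau\|\sigma)\le\log\operatorname{Tr}[(\sigma^{-1/4}\tau\sigma^{-1/4})^2]$ [MDS+13].
* **(F5)** In dimension $d$, if $T=\frac12\|\tau-\sigma\|_1$, then $|H(\tau)-H(\sigma)|\le T\log d+h(T)$, where $h$ is the binary entropy [Aud07].

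A *design* will mean a finitely supported random unitary $U$ such that $\mathbb E\,U^{\otimes2}(\cdot)U^{\dagger\otimes2}$ equals the Haar average. Designs exist in every dimension by Carathéodory's theorem. We write $H(U)$ for the Shannon entropy of $U$.

## 4 Capacity separations

### 4.1 Lemmas

The first two lemmas are calculations, proved in Appendix A. The first isolates a logarithmic singularity of the entropy, a device used for quantum capacities in [Sid21]. The second is the usual second-moment estimate of decoupling theory [DBWR14].

**Lemma 1.** *Let $A$ be a positive definite state, and suppose that*
$$M_\varepsilon=\begin{pmatrix}A-\varepsilon^2Y&\varepsilon X^\dagger\\ \varepsilon X&\varepsilon^2Z\end{pmatrix}$$
*is a state for all small $\varepsilon>0$. Then*
$$H(M_\varepsilon)=H(A)+\varepsilon^2\log(1/\varepsilon^2)\operatorname{Tr}[Z-XA^{-1}X^\dagger]+O(\varepsilon^2).$$
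*The implied constant depends only on the dimensions and on bounds for the norms of $A^{-1},X,Y,Z$.*

**Lemma 2.** *Let $\Gamma$ be completely positive, with input dimension $d\ge2$. Put $u=\operatorname{Tr}[\Gamma(\pi)^2]$ and $v=\operatorname{Tr}[(\mathrm{id}\otimes\Gamma)(\Phi)^2]$. For a design $U$ and any $\omega\ge0$,*
$$\mathbb E\operatorname{Tr}[\Gamma(U\omega U^\dagger)^2]\le u(\operatorname{Tr}\omega)^2+v\operatorname{Tr}\omega^2 .$$
*If $\mathbf U$ is a tensor product of $n$ independent designs and $\omega$ is any state of $n$ systems, then*
$$\mathbb E\operatorname{Tr}[\Gamma^{\otimes n}(\mathbf U\omega\mathbf U^\dagger)^2]\le(u+v)^n .$$

We call a state $\rho_{AF}$ *predictive* if there are operators $O_1,\dots,O_m$ on $A$, operators $Q_1,\dots,Q_m$ on $F$, and a Hermitian operator $K$ on $A$, such that
$$\sum_i|\langle a|O_i|a\rangle|^2\le\langle a|K|a\rangle\quad\text{for every unit vector }a, \tag{4.1}$$
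$$\sum_i\operatorname{Tr}\big[\rho\,(O_i\otimes Q_i^\dagger+O_i^\dagger\otimes Q_i-I\otimes Q_i^\dagger Q_i)\big]>\operatorname{Tr}[\rho_AK]. \tag{4.2}$$
By convexity, (4.1) extends to mixed states. No separable state is predictive. The criterion is a relative of Reid's inference criterion [Rei89] and of local uncertainty relations [HT03], with the operators allowed to be non-Hermitian.

Our example is a state of two qutrits. Let $P=|1\rangle\langle1|+|2\rangle\langle2|$. For vectors $\Omega,\xi_1,\xi_2$ on $AF$, define
$$R(\Omega,\xi_1,\xi_2)=\tfrac1{164}\Big[128|00\rangle\langle00|+8|00\rangle\langle\Omega|+8|\Omega\rangle\langle00|+P\otimes P+8\sum_{i=1}^2|\xi_i\rangle\langle\xi_i|\Big],$$
and set
$$\rho_{AF}=R\big(|11\rangle+|22\rangle,\ |01\rangle+|20\rangle,\ |02\rangle-|10\rangle\big). \tag{4.3}$$
It is modelled on a weakly excited bound entangled Gaussian state with two modes on each side [WW01]. PPT qutrit states of similar form have been used for steering [MGHG14].

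**Lemma 3.** *The operator (4.3) is a predictive PPT state.*

*Proof.* Its trace is $(128+4+32)/164=1$. Whenever $\Omega$ lies in the range of $P\otimes P$ and $\|\Omega\|^2=2$, the Schur complement $P\otimes P-\frac{64}{128}|\Omega\rangle\langle\Omega|$ is positive semidefinite, and so $R(\Omega,\xi_1,\xi_2)\ge0$. This applies to $\rho$ and to its partial transpose on $F$, which is
$$R\big(|21\rangle-|12\rangle,\ |01\rangle+|10\rangle,\ |02\rangle+|20\rangle\big).$$

Take
$$O_1=|1\rangle\langle0|+|0\rangle\langle2|,\quad O_2=|2\rangle\langle0|-|0\rangle\langle1|,\quad K=2P,\quad Q_i=\tfrac85|0\rangle\langle i|. \tag{4.4}$$
For a unit vector $a$, put $z_i=\bar a_ia_0$. The left side of (4.1) is
$$|z_1+\bar z_2|^2+|z_2-\bar z_1|^2=2|z_1|^2+2|z_2|^2\le\langle a|2P|a\rangle .$$

Both marginals of $\rho$ are $\operatorname{diag}(144,10,10)/164$. The relevant blocks of $\rho$ are
$$\langle0|\rho|1\rangle_A=\tfrac8{164}\big(|0\rangle\langle1|-|2\rangle\langle0|\big),\qquad\langle0|\rho|2\rangle_A=\tfrac8{164}\big(|0\rangle\langle2|+|1\rangle\langle0|\big),$$
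and their adjoints. Hence $\operatorname{Tr}_A[(O_i\otimes I)\rho]=\frac{16}{164}|0\rangle\langle i|$. The left side of (4.2) is therefore
$$\frac2{164}\Big(2\cdot16\cdot\frac85-10\cdot\frac{64}{25}\Big)=\frac{51.2}{164},$$
while the right side is $40/164$. ∎

**Lemma 4.** *Every entangled Gaussian state of finitely many modes can be converted by local channels into a finite-dimensional predictive state.*

The proof is in Appendix B. The next lemma is the central step. Its conclusion is an entropic condition of the kind considered in [BWY19].

**Lemma 5.** *If $\rho_{AF}$ is predictive, there is an EB channel $\mathcal M_{A\to E}$ such that*
$$\delta:=H_{\min}(\mathcal M)-H(E|F)_{(\mathcal M\otimes\mathrm{id})(\rho)}>0. \tag{4.5}$$

*Proof.* Let $E$ have basis $|0\rangle,\dots,|m\rangle$, and let $\Pi=I_E-|0\rangle\langle0|$. For $L,\varepsilon>0$, put $G=LI+K$ and
$$J=(I-\varepsilon^2G)\otimes|0\rangle\langle0|+\varepsilon N+\frac{\varepsilon^2}mG\otimes\Pi,\qquad N=\sum_i\big(O_i\otimes|i\rangle\langle0|+O_i^\dagger\otimes|0\rangle\langle i|\big).$$
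Define $\mathcal M(\omega)=\operatorname{Tr}_A[(\omega\otimes I)J]$.

Conjugating $J$ on $E$ by the invertible operator $|0\rangle\langle0|+\varepsilon^{-1}\sqrt{m/L}\,\Pi$ gives
$$I_{AE}-\varepsilon^2G\otimes|0\rangle\langle0|+\sqrt{m/L}\,N+L^{-1}K\otimes\Pi .$$
Fix $L$ large. By (F3), this operator is separable for all small $\varepsilon$. Thus $J=\sum_yM_y\otimes e_y$ with $M_y\ge0$ and states $e_y$. Since $\operatorname{Tr}_EJ=I$, the $M_y$ form a measurement, and $\mathcal M$ is an EB channel.

Write $\lambda=\varepsilon^2\log(1/\varepsilon^2)$. For any input state $\omega$, apply Lemma 1 with a one-dimensional upper block. By (4.1),
$$H(\mathcal M(\omega))=\lambda\Big(\operatorname{Tr}[G\omega]-\sum_i|\operatorname{Tr}[O_i\omega]|^2\Big)+O(\varepsilon^2)\ge\lambda L-O(\varepsilon^2),$$
uniformly in $\omega$.

Next restrict $F$ to the support of $\rho_F$. The state $(\mathcal M\otimes\mathrm{id})(\rho)$ has the form in Lemma 1, with $\rho_F$ in the role of $A$, with $Y=\operatorname{Tr}_A[(G\otimes I)\rho]$ and $Z=\Pi\otimes Y/m$, and with $X$ the column of blocks $X_i=\operatorname{Tr}_A[(O_i\otimes I)\rho]$. Therefore
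$$H(E|F)=\lambda\Big(L+\operatorname{Tr}[\rho_AK]-\sum_i\operatorname{Tr}[X_i\rho_F^{-1}X_i^\dagger]\Big)+O(\varepsilon^2).$$
Expanding $\|X_i\rho_F^{-1/2}-Q_i\rho_F^{1/2}\|_2^2\ge0$ shows that the sum is at least the left side of (4.2). So the coefficient of $\lambda$ is strictly less than $L$, and it does not depend on $\varepsilon$. Since $\lambda/\varepsilon^2\to\infty$, (4.5) holds for small $\varepsilon$. ∎

The last lemma will let us distribute a PPT state without providing classical capacity. Given a channel $\Lambda$ and a design $U$ on its input, define
$$\mathcal G[\Lambda](\omega)=\mathbb E\ |U\rangle\langle U|\otimes\Lambda(U\omega U^\dagger).$$
Revealing a random unitary to the receiver is the idea behind [BDSS06], and bounding the regularized capacity by an average purity follows [SS09].

**Lemma 6.** *Let $\sigma=\Lambda(\pi)$. Then $H_{\max}(\mathcal G[\Lambda])\le H(U)+H(\sigma)$. If the Choi state $\tau$ of $\Lambda$ satisfies $\tau\le v_0I\otimes\sigma$, then for all $n$,*
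$$\tfrac1nH_{\min}(\mathcal G[\Lambda]^{\otimes n})\ge H(U)+H(\sigma)-\log(1+v_0).$$

*Proof.* The first claim follows from concavity of the entropy, since $\mathbb E\,U\omega U^\dagger=\pi$.

For the second, let $\omega$ be any input to $n$ uses, and put $\omega_{\mathbf U}=\Lambda^{\otimes n}(\mathbf U\omega\mathbf U^\dagger)$. Because $\mathbb E\,\omega_{\mathbf U}=\sigma^{\otimes n}$, the output entropy equals
$$nH(U)+nH(\sigma)-\mathbb E\,D(\omega_{\mathbf U}\|\sigma^{\otimes n}).$$
Apply Lemma 2 to $\Gamma=\sigma^{-1/4}\Lambda(\cdot)\sigma^{-1/4}$, with inverses taken on the support. Here $u=1$, and
$$v=\operatorname{Tr}[(\sigma^{-1/4}\tau\sigma^{-1/4})^2]\le v_0\operatorname{Tr}[\sigma^{-1/4}\tau\sigma^{-1/4}\sigma^{1/2}]=v_0 .$$
By (F4) and Jensen's inequality, $\mathbb E\,D(\omega_{\mathbf U}\|\sigma^{\otimes n})\le n\log(1+v_0)$. ∎

### 4.2 Assistance by shared states

**Theorem 7.** *Let $\rho_{AF}$ be a predictive state, such as the PPT state (4.3), or an entangled Gaussian state of finitely many modes. There are $c>0$, depending on $\rho$, and finite-dimensional EB channels $\mathcal H_k$ such that, for all large $k$,*
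$$C(\mathcal H_k)\le2^{-ck},\qquad C_{\rho^{\otimes k}}(\mathcal H_k)\ge ck .$$

*Proof.* By Lemma 4 we may assume that $\rho$ is predictive. Take $\mathcal M$ from Lemma 5, let $d=\dim E$, and choose
$$H(E|F)<h_1<h_2<H_{\min}(\mathcal M),\qquad\ell=\Big\lfloor\frac k2\Big(1+\frac{h_1}{\log d}\Big)\Big\rfloor .$$
Then $0\le\ell\le k$, and
$$kh_1-2\log d\le(2\ell-k)\log d\le kh_1. \tag{4.6}$$

The input of $\mathcal H_k$ consists of $A^k$ and a register $W$ of dimension $d^{2\ell}$. The channel acts as follows.

1. It applies $\mathcal M^{\otimes k}$ to $A^k$, and then a design $V$ to $E^k$.
2. It keeps the first $\ell$ factors, called $E_1$, and discards the others.
3. It measures $W$ and applies the corresponding Weyl (generalized Pauli) unitary to $E_1$, as in [Sho04a].
4. It outputs $E_1$ and the label $V$.

This channel is EB, and $H_{\max}(\mathcal H_k)\le H(V)+\ell\log d$.

*Unassisted capacity.* Choose $\alpha>1$ so close to $1$ that the minimum output Rényi entropy $s_\alpha$ of $\mathcal M$ exceeds $h_2$. Let $\tau$ be any output of $\mathcal M^{\otimes k}$. Split it as $\tau=\tau'+\tau''$, where $\tau''$ contains the eigenvalues above $2^{-kh_2}$. Then $\operatorname{Tr}\tau'^2\le2^{-kh_2}$, and by (F1),
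$$\operatorname{Tr}\tau''\le2^{k(\alpha-1)h_2}\operatorname{Tr}\tau^\alpha\le2^{-k(\alpha-1)(s_\alpha-h_2)} .$$
Apply Lemma 2 to the partial trace, for which $u=d^{-\ell}$ and $v=d^{\ell-k}$. It gives
$$\mathbb E\,\big\|(V\tau'V^\dagger)_{E_1}-(\operatorname{Tr}\tau')\pi\big\|_2^2\le d^{\ell-k}2^{-kh_2}.$$
Using $\|\cdot\|_1\le d^{\ell/2}\|\cdot\|_2$ and (4.6), we obtain
$$\mathbb E\,\big\|(V\tau V^\dagger)_{E_1}-\pi\big\|_1\le2^{-k(h_2-h_1)/2}+2\cdot2^{-k(\alpha-1)(s_\alpha-h_2)} .$$
By (F5) and Jensen's inequality, $\mathbb E\,H((V\tau V^\dagger)_{E_1})\ge\ell\log d-\eta_k$, where $\eta_k$ is exponentially small and independent of $\tau$. Conditioned on the outcome of measuring $W$, the output is of this form up to a unitary. Concavity of the entropy therefore gives
$$H_{\max}(\mathcal H_k)-H_{\min}(\mathcal H_k)\le\eta_k. \tag{4.7}$$
By (3.1) and (F1), $C(\mathcal H_k)\le\eta_k$.

*Assisted capacity.* Alice inputs her share of $\rho^{\otimes k}$ and a letter $w$. Bob then holds $VE_1F^k$, which defines a memoryless classical-quantum channel with input $w$. A uniform $w$ completely depolarizes $E_1$, so its Holevo information is
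$$\ell\log d+kH(F)-H(E_1F^k|V),$$
with the last entropy evaluated before the Weyl unitary. The Araki–Lieb inequality gives $H(E_1F^k|V)\le kH(EF)+(k-\ell)\log d$. By (4.6), the rate
$$k\big(h_1-H(E|F)\big)-2\log d \tag{4.8}$$
is achievable. Both claims follow for a sufficiently small $c$. ∎

Since separable states never help, we have the following characterization.

**Corollary 8.** *A Gaussian state of finitely many modes, supplied at a constant number of copies per channel use, raises the classical capacity of some memoryless channel if and only if it is entangled.*

### 4.3 Feedback over PPT channels

We now state the main theorem.

**Theorem 9.** *There are $c>0$ and finite-dimensional PPT channels $\mathcal N_k$, of input dimension at most $3^{5k}$, such that for all large $k$,*
$$C(\mathcal N_k)\le2^{-ck},\qquad C_{\rm FB}(\mathcal N_k)\ge ck .$$

*Proof.* Let $\rho$ be the state (4.3), and let $S$ be the cyclic shift on $A$. The state
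$$\tilde\rho=\frac13\sum_{j=0}^2(S^j\otimes I)\rho_{AF}(S^{-j}\otimes I)\otimes|j\rangle\langle j|_T \tag{4.9}$$
is PPT across $A:FT$. Its $A$ marginal is maximally mixed, because $\rho_A$ is diagonal. It is therefore the Choi state of a PPT channel $\Lambda$ from a qutrit to $FT$.

Let $\mathcal T$ be the channel that discards a qutrit, take $\mathcal H_k$ from Theorem 7, and set
$$\mathcal G_k=\mathcal G[\Lambda^{\otimes k}\otimes\mathcal T^{\otimes k}],\qquad\mathcal N_k=\mathcal G_k\otimes\mathcal H_k .$$
This channel is PPT. Since $d=3$, its input dimension is $3^{2k}\cdot3^k\cdot3^{2\ell}\le3^{5k}$.

*Without feedback.* The Choi state of $\Lambda^{\otimes k}\otimes\mathcal T^{\otimes k}$ is $\tilde\rho^{\otimes k}\otimes\pi^{\otimes k}$. By (F2), Lemma 6 applies with $v_0=3^{-k}$. By (F1),
$$H_{\min}(\mathcal N_k^{\otimes n})=H_{\min}(\mathcal G_k^{\otimes n})+nH_{\min}(\mathcal H_k).$$
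Combining this with (3.1), Lemma 6 and (4.7) gives
$$C(\mathcal N_k)\le\log(1+3^{-k})+\eta_k .$$

*With feedback.* In every round, Alice sends half of $\Phi$ into $\mathcal G_k$. Bob feeds back the classical labels $U$ and $j_1,\dots,j_k$. Since $(I\otimes U)|\Phi\rangle=(U^{\mathsf T}\otimes I)|\Phi\rangle$, Alice cancels $U$ by applying $\bar U$ to her half. She then discards her last $k$ qutrits and undoes the shifts $S^{j_i}$.

The parties now share exactly $\rho^{\otimes k}$, independently of the message and of all other rounds. In the next round, Alice inputs her share into $\mathcal H_k$ together with a letter $w$. Thus $n$ rounds implement $n-1$ uses of the classical-quantum channel from the proof of Theorem 7, and the rate (4.8) is achievable. ∎

### 4.4 Feedback over complementary channels

A Hadamard channel is degradable and has a PPT complement. These two properties together do not make feedback useless.

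**Theorem 10.** *There are $c>0$ and finite-dimensional degradable channels $\mathcal D_k$ with PPT complements such that $C_{\rm FB}(\mathcal D_k)-C(\mathcal D_k)\ge ck$ for all large $k$.*

*Proof.* Keep $\rho$, $\Lambda$ and $\mathcal T$ as above, and construct $\mathcal M$ from the operators (4.4). Let $\psi_{AFB}$ purify $\rho$, and dilate $\mathcal M$ to an isometry $A\to EE'$. Entropies of $E,E',F,B$ refer to the resulting pure state.

Let $\Lambda'$ be $\Lambda$ followed by erasure with probability $1/2$. Put $p=\operatorname{Tr}[P\rho_A]$. Let $\mathcal S_k\subset A^k$ be spanned by the basis strings whose fraction of nonzero symbols is within $k^{-1/3}$ of $p$, and let $\mathcal K_k$ be the restriction of $\mathcal M^{\otimes k}$ to $\mathcal S_k$. The channel
$$\mathcal P_k=\mathcal G[\Lambda'^{\otimes2k}]\otimes\mathcal K_k\otimes\mathcal T^{\otimes k}$$
is PPT and antidegradable, because each factor is. We take its complement,
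$$\mathcal D_k=\mathcal G[(\Lambda'^c)^{\otimes2k}]\otimes\mathcal K_k^c\otimes\mathrm{id}_3^{\otimes k}.$$

The channel $\Lambda'^c$ has two equally likely branches, which its receiver can distinguish. In one it acts as $\Lambda^c$, whose Choi state is (4.9) with $\psi_{AB}$ in place of $\rho_{AF}$. In the other it transmits its input isometrically. Consequently,
$$2\big[H(\Lambda'^c(\pi))-H(\Lambda'(\pi))\big]=H(B)-H(F)+\log3. \tag{4.10}$$

*Without feedback.* We first show that
$$H_{\max}(\mathcal K_k^c)\le kH(E')+o(k). \tag{4.11}$$
Consider the group generated by $\operatorname{diag}(1,i,-i)$ and the unitary $|0\rangle\langle0|+|2\rangle\langle1|-|1\rangle\langle2|$. These generators fix $K$ and conjugate $(O_1,O_2)$ to $(iO_1,-iO_2)$ and $(O_2,-O_1)$, respectively. So $\mathcal M$ is covariant, and the concave function $\omega\mapsto H(\mathcal M^c(\omega))$ is invariant.

The group acts irreducibly on the range of $P$. Averaging $\omega$ over it therefore gives $\operatorname{diag}(1-q,q/2,q/2)$ with $q=\operatorname{Tr}[P\omega]$, which is $\rho_A$ when $q=p$. The average one-site marginal of any state on $\mathcal S_k$ has $|q-p|\le k^{-1/3}$. Subadditivity, concavity and continuity now give (4.11).

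We have $H_{\min}(\mathcal D_k^{\otimes n})=H_{\min}(\mathcal P_k^{\otimes n})$. By (F1), and Lemma 6 with $v_0=1$, this is at least
$$n\big[H(U)+2kH(\Lambda'(\pi))-1+kH_{\min}(\mathcal M)\big].$$
The first part of Lemma 6 and (4.11) give
$$H_{\max}(\mathcal D_k)\le H(U)+2kH(\Lambda'^c(\pi))+kH(E')+k\log3+o(k).$$
By (3.1) and (4.10),
$$C(\mathcal D_k)\le k\big[H(E')+H(B)-H(F)-H_{\min}(\mathcal M)+2\log3\big]+o(k). \tag{4.12}$$

*With feedback.* Alice uses the first factor as in Theorem 9, and Bob also reports the branches. On average, each round produces $k$ copies of $\psi_{AB}$ and $k$ maximally entangled qutrit pairs. After storing the output of the first $\lceil n^{2/3}\rceil$ of $n$ rounds, they can consume exactly $k$ of each per round, except with probability tending to zero. Dense coding over the noiseless factor yields $2k\log3$ bits per round.

For the middle factor we encode in permutations, an idea from [Sho04b]. Ignore the restriction to $\mathcal S_k$ for the moment. Alice applies a uniformly random permutation to her shares of $\psi_{AB}^{\otimes k}$ and sends them through $(\mathcal M^c)^{\otimes k}$. Each signal state has entropy $kH(E'B)=kH(EF)$.

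The average state $\bar\tau$ is invariant under permutations of $E'^k$ alone. By Schur–Weyl duality, it is block diagonal and maximally mixed on the symmetric-group factor of each block. The remaining factors have total dimension polynomial in $k$. Hence $I(E'^k;B^k)_{\bar\tau}=O(\log k)$, and the Holevo information is
$$k\big[H(E')+H(B)-H(EF)\big]-O(\log k).$$
To respect the restriction, Alice first projects onto $\mathcal S_k$, and substitutes a fixed state of $\mathcal S_k$ if this fails. The failure probability tends to zero. The signal states thus change by $o(1)$ in trace norm, and by (F5) the Holevo information changes by $o(k)$. Altogether,
$$C_{\rm FB}(\mathcal D_k)\ge k\big[H(E')+H(B)-H(EF)+2\log3\big]-o(k).$$
Subtracting (4.12) leaves $k\delta-o(k)$, with $\delta>0$ from (4.5). ∎

## 5 Conclusion

In the theorems of [BN05, DW18], the entanglement-breaking hypothesis cannot be weakened to PPT. A channel may have zero two-way quantum capacity and arbitrarily small classical capacity, and still transmit arbitrarily many bits per use with feedback. Likewise, the classical capacity gained from a shared state is not bounded by any function of its distillable entanglement or its negativity.

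Three questions remain. First, we have not settled the question of [DW18] whether feedback helps a Hadamard channel. Theorem 10 shows that a proof that it does not help must use more than degradability and the PPT property of the complement. Second, Corollary 8 answers the question of [BWY19] for Gaussian states, but we do not know whether every entangled state raises the capacity of some memoryless channel. Third, Lemma 5 relies on a nearly pure quantum output. It would be interesting to know whether a PPT state can raise the capacity of a channel whose output is classical.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $T=XA^{-1}$ and $W=\begin{pmatrix}0&T^\dagger\\-T&0\end{pmatrix}$, so that $e^{\varepsilon W}$ is unitary. In $e^{\varepsilon W}M_\varepsilon e^{-\varepsilon W}$, the first-order term vanishes because $X-TA=0$. The second-order term is block diagonal, with lower block
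$$\Sigma=Z-TX^\dagger-XT^\dagger+TAT^\dagger=Z-XA^{-1}X^\dagger .$$
Thus $M_\varepsilon$ is unitarily equivalent to $(A+O(\varepsilon^2))\oplus\varepsilon^2\Sigma$, up to an error $O(\varepsilon^3)$. Positivity of $M_\varepsilon$ forces $\Sigma\ge0$.

The error moves each eigenvalue by $O(\varepsilon^3)$, and hence the entropy by $O(\varepsilon^3\log(1/\varepsilon))$. The upper block contributes $H(A)+O(\varepsilon^2)$, since $A>0$. The lower block contributes $\varepsilon^2\log(1/\varepsilon^2)\operatorname{Tr}\Sigma-\varepsilon^2\operatorname{Tr}[\Sigma\log\Sigma]$. ∎

*Proof of Lemma 2.* Let $\mathbb F$ denote the swap operator. The design average of $(\Gamma^\dagger)^{\otimes2}(\mathbb F)$ has the form $xI+y\mathbb F$. Taking traces against $I$ and $\mathbb F$ gives
$$x+y/d=u,\qquad x/d+y=v .$$
So $x$ and $y$ are positive multiples of $du-v$ and $dv-u$, respectively.

Put $\tau=(\mathrm{id}\otimes\Gamma)(\Phi)$. Averaging over the $d^2$ Weyl unitaries on the first factor shows that $\tau\le d\,I\otimes\Gamma(\pi)$, so $v\le du$. By Cauchy–Schwarz, $u=\operatorname{Tr}[\tau(I\otimes\Gamma(\pi))]\le\sqrt{v\,du}$, so $u\le dv$. Hence $0\le x\le u$ and $0\le y\le v$.

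The expectation for $n$ systems is
$$\operatorname{Tr}[(xI+y\mathbb F)^{\otimes n}(\omega\otimes\omega)]=\sum_{S\subseteq\{1,\dots,n\}}x^{n-|S|}y^{|S|}\operatorname{Tr}\omega_S^2,$$
where $\omega_S$ is the marginal on $S$ and $\omega_\emptyset=\operatorname{Tr}\omega$. Both claims follow. ∎

## B Gaussian states

*Proof of Lemma 4.* After local displacements, $\rho$ has zero mean. Let $\gamma$ be its covariance matrix. A Gaussian state is separable if and only if $\gamma\ge\gamma_A\oplus\gamma_F$ for some covariance matrices of local states [WW01]. The matrices with this property form a closed convex set that is stable under adding positive semidefinite matrices. Since $\rho$ is entangled, there is a real matrix $Z\ge0$ with
$$\operatorname{Tr}[Z\gamma]<\inf_{\gamma_A,\gamma_F}\operatorname{Tr}[Z(\gamma_A\oplus\gamma_F)].$$
Decomposing $Z$ into rank-one terms turns this into
$$\sum_r\langle(x_r-y_r)^2\rangle_\rho<\mu_A+\mu_F. \tag{B.1}$$
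Here $x_r$ and $y_r$ are real linear combinations of the quadratures of $A$ and $F$, respectively. The numbers $\mu_A$ and $\mu_F$ are the infima of $\sum_r\operatorname{Var}(x_r)$ and $\sum_r\operatorname{Var}(y_r)$ over local states.

Add a zero term if the number of terms is odd. An orthogonal change of the index $r$ preserves all these sums and brings the commutator matrix of the $y_r$ to normal form. We may therefore assume that the $y_r$ come in pairs $y_i,y_i'$, with $[y_i,y_i']=\mathrm ib_i$ and $b_i\ge0$, and that different pairs commute.

A pair with $b_i>0$ is an oscillator, for which $y_i^2+y_i'^2$ has ground energy $b_i$. The remaining quadratures commute with each other and act on the complementary modes, so they can be squeezed simultaneously to arbitrarily small variance. Thus $\mu_F=\sum_ib_i$.

Write $[x_i,x_i']=\mathrm ia_i$ for the corresponding pairs on $A$, and put
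$$O_i=x_i+\mathrm ix_i',\quad Q_i=y_i+\mathrm iy_i',\quad\mu=\mu_A-\sum_ia_i,\quad K=\sum_iO_i^\dagger O_i-\mu I .$$
In any state with finite second moments,
$$\langle O_i^\dagger O_i\rangle-|\langle O_i\rangle|^2=\operatorname{Var}(x_i)+\operatorname{Var}(x_i')-a_i,$$
so (4.1) holds in such states. By (B.1),
$$\sum_i\langle(O_i-Q_i)^\dagger(O_i-Q_i)\rangle_\rho=\sum_r\langle(x_r-y_r)^2\rangle_\rho-\sum_i(a_i+b_i)<\mu,$$
which is (4.2).

Finally, let each party project onto total photon number at most $N$, and prepare the vacuum if this fails. Compress $O_i$, $Q_i$ and $K$ to these subspaces. Then (4.1) holds for every unit vector in the subspace. All the operators are polynomials in the quadratures, and $\rho$ has finite moments of all orders, so both sides of (4.2) converge as $N\to\infty$. The strict inequality therefore holds for large $N$. ∎
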